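# A Sharp Doubling Law for the Conditional Miscoverage of Scaling-Score Conformal Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling-score conformal prediction (Rousseau and Messoudi, 2026) uses the same $n$ residuals to estimate $d$ per-target scales, as marginal $\gamma$-quantiles, and to calibrate a joint region. Its miscoverage is at most $\alpha$ on average over calibration sets. We ask how large the miscoverage can be for the calibration set actually drawn, assuming only i.i.d. data. For the exact region and its staircase approximation, the worst-case excess over $\alpha$ has order $\sqrt{d/n}$ while $1\ll d\le n$. It then stops growing. Whenever $d/n\to\infty$ and $\log d=o(n)$, it is asymptotically equal to
$$\min\{\alpha,\ 1-\alpha,\ \gamma,\ 1-\gamma\}.$$
At the recommended level $\gamma=1-\alpha$, with $\alpha\le 1/2$, the miscoverage can therefore double but can do no worse. We give distributions on which its limit law puts masses $1/4$, $1/2$, $1/4$ on $0$, $\alpha$, $2\alpha$. The upper bound rests on showing that a maximum of many order statistics reacts to a new observation as a single order statistic would.

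## 1 Introduction

A multi-target prediction region is usually calibrated once and then used many times. Its user experiences the miscoverage conditional on that one calibration set. When the response is an image, a spatial field or a long trajectory, the number of targets $d$ may far exceed the number of calibration points $n$. It then matters whether a guarantee on average says anything about a particular calibration.

For split conformal prediction with a fixed score, the conditional miscoverage concentrates at or below $\alpha$ in every dimension (Vovk, 2012). The scaling-score method of Rousseau and Messoudi (2026) is transductive: it fits $d$ scales on the points that it also uses for calibration. Its marginal guarantee does not depend on $d$, but existing theory leaves its conditional behaviour undetermined. Uniform convergence over rectangles says nothing once $d>n$. For general transductive methods, the conditional miscoverage can be close to one (Bian and Barber, 2023).

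We find that the scaling score lies strictly between these two behaviours. Its worst-case conditional miscoverage rises with $d$ and then remains on a plateau over an exponentially long range of dimensions.

| Dimension | Exact region and staircase |
|---|---|
| $1\ll d\le n$ | $\alpha+\Theta(\sqrt{d/n})$ |
| $d\gg n$ and $\log d\ll n$ | $\alpha+\min\{\alpha,1-\alpha,\gamma,1-\gamma\}$ |
| $\log d\gg n$, with $\gamma=1-\alpha$ | $1$ |

We make three contributions. First, we prove a finite-sample bound showing that no distribution exceeds the plateau. Second, we construct distributions that reach it for every $\alpha$ and $\gamma$, and we identify their limit law. Third, we determine the rate below the plateau and show that some restriction on $\log d$ is necessary. As a by-product, the method's outer rectangle has no asymptotic excess on the plateau.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the results and the lemmas behind them. Section 5 concludes, and Appendix A contains the proofs.

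## 2 Background and Related Work

### 2.1 Calibration-conditional coverage

Vovk (2012) bounds the conditional miscoverage of split conformal prediction by a Beta variable. Bian and Barber (2023) show that full conformal prediction has no such guarantee. They construct an algorithm whose conditional miscoverage is nearly one with probability nearly $\alpha$.

Positive results need more structure. Liang and Barber (2025) assume algorithmic stability and inflate the full conformal set, and Amann (2025) gives related results under a weaker stability condition. Gibbs and Candès (2025) prove convergence to the nominal level in a high-dimensional regression model. We treat the uninflated region under an arbitrary distribution, and convergence to the nominal level turns out to be false.

A factor of two also appears for the jackknife+ (Barber et al., 2021), where it is a loss in *marginal* coverage. The regions studied here have marginal miscoverage at most $\alpha$.

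### 2.2 Multi-target regions with fitted scales

Sampson and Chan (2024) estimate per-target scales on a separate split. Fan and Sesia (2025) avoid the split by standardizing transductively with means and standard deviations. Rousseau and Messoudi (2026), our closest antecedent, use marginal quantiles instead. They prove marginal validity for an exact region, a staircase and an outer rectangle.

Lützow et al. (2026) obtain conditional guarantees without splitting through scenario optimization. Their constraint-removal bound charges at least one calibration point per fitted parameter, so it does not reach $d>n$. To our knowledge, the conditional coverage of the scaling-score regions has not been determined.

Two ideas in our proofs come from elsewhere. Lemma 6 was suggested by Kane's (2014) bound $O(\sqrt{n\log d})$ on the average sensitivity of an intersection of $d$ half-spaces, whose Gaussian analogue is due to Nazarov. Lemma 8 adapts the second-moment analysis of leave-one-out estimates of Rogers and Wagner (1978).

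## 3 Problem Setup and Notation

The absolute residual vectors $e_i=|Y_i-\hat f(X_i)|$ are assumed i.i.d. with strictly positive coordinates. We work with $x_i=\log e_i$, so that scaling becomes translation. Their law $P$ on $\mathbb R^d$ is arbitrary. The calibration sample is $S=\{x_1,\dots,x_n\}$, and $y$ denotes the log-residual of a test point. We write $P(A)$ for the mass of a possibly random set $A$, and $\mathbb P,\mathbb E$ for probability and expectation over all draws.

Fix $\alpha,\gamma\in(0,1)$ and put
$$q=\lceil(1-\alpha)(n+1)\rceil,\qquad t=n+1-\lceil\gamma(n+1)\rceil,$$
$$\mu=\min\{\alpha,1-\alpha,\gamma,1-\gamma\},\qquad \eta=\sqrt{\log(2d)/n}.$$
We take $n$ large enough that $q\le n$ and $4\le t\le n-3$. The constants $C$ and $c_0$, and those implicit in $O(\cdot)$, depend only on $\alpha$ and $\gamma$.

For a finite sample $Z$, let $u_{k,s}(Z)$ be the $s$-th *largest* value in coordinate $k$. Write $Z+y$ for the sample with $y$ added and $Z_{-i}$ for the sample with its $i$-th point removed. Define
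$$F_s(x;Z)=\max_{k\in[d]}\big(x^{(k)}-u_{k,s}(Z)\big),$$
which is non-decreasing in $s$.

We now recall the construction of Rousseau and Messoudi (2026). The score with base $b\in\mathbb R^d$ is $\sigma(x;b)=\max_k(x^{(k)}-b^{(k)})$. Let $\lambda(b)$ be the $q$-th smallest of $\sigma(x_1;b),\dots,\sigma(x_n;b)$. It is non-increasing in $b$. The upper, lower and transductive bases are
$$U_k=u_{k,t}(S),\qquad L_k=u_{k,t+1}(S),\qquad b(y)^{(k)}=u_{k,t+1}(S+y).$$
The last of these is $y^{(k)}$ clamped to $[L_k,U_k]$. For $I\subseteq[d]$, the corner base $b_I$ equals $U$ on $I$ and $L$ elsewhere. The exact region, the staircase ($\mathrm{SC}^2$) and the outer rectangle (SCO) are
$$\begin{aligned}
\mathcal R&=\{y:\sigma(y;b(y))\le\lambda(b(y))\},\\
\mathcal T&=\bigcup_{I\subseteq[d]}\{y:y^{(k)}\le U_k+\lambda(b_I)\mathbf 1\{k\in I\}\text{ for all }k\},\\
\mathcal B&=\{y:\sigma(y;U)\le\lambda(L)\}.
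\end{aligned}$$

The conditional miscoverage of a region $\mathcal C$ is $p(\mathcal C)=1-P(\mathcal C)$. We use two results of that paper:
$$\mathcal R\subseteq\mathcal T\cap\mathcal B,\qquad \mathbb E\,p(\mathcal R)\le\alpha. \tag{1}$$
Thus upper bounds on $p(\mathcal R)$ apply to $p(\mathcal T)$, and lower bounds on $p(\mathcal T)$ apply to $p(\mathcal R)$.

**Definition 1 (Worst-case conditional level).** Along a sequence $d=d_n$, set
$$\ell(\mathcal C)=\inf\Big\{h:\ \sup_P\mathbb P\big(p(\mathcal C)>h\big)\to0\text{ as }n\to\infty\Big\}.$$

## 4 The Conditional Miscoverage of Scaling-Score Regions

We first state the main result (Section 4.1). We then analyse the effect of one observation (Section 4.2), locate the missed points (Section 4.3), and construct extremal distributions (Section 4.4). Sections 4.5 and 4.6 treat the other dimensions and the choice of $\gamma$.

### 4.1 The plateau

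**Theorem 2 (Ceiling).** For every $d$, every $P$ and every $\varepsilon\in(0,1)$,
$$\mathbb P\big(p(\mathcal R)>\alpha+\mu+\varepsilon\big)\le \frac{C}{\varepsilon^{5}}\sqrt{\frac{\log(2d)}{n}}.$$

*Proof.* See Appendix A.3.

**Theorem 3 (The ceiling is reached).** Suppose $d_n/n\to\infty$. There are laws $P_n$ with continuous marginals under which both $p(\mathcal R)$ and $p(\mathcal T)$ converge in distribution to
$$\tfrac14\,\delta_{\alpha-\mu}+\tfrac12\,\delta_{\alpha}+\tfrac14\,\delta_{\alpha+\mu}.$$

*Proof.* See Appendix A.4.

The two theorems together determine the level.

**Corollary 4 (Doubling law).** If $d_n/n\to\infty$ and $\log d_n=o(n)$, then
$$\ell(\mathcal R)=\ell(\mathcal T)=\alpha+\min\{\alpha,1-\alpha,\gamma,1-\gamma\}.$$
This equals $2\alpha$ whenever $\alpha\le\gamma\le1-\alpha$.

### 4.2 Leading half-spaces

In Lemmas 6–8 and 11, $P$ has a density. The sample $Z$ is i.i.d. of size $\nu\in[n-2,n+1]$, the index $s$ lies in $\{t-1,t,t+1\}$, and $y$ is an independent draw. A statement holds *typically* if it fails with probability $O(\eta)$.

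To compare scores that use adjacent order statistics, we need a slightly more general maximum.

**Definition 5 (Probe and leading half-space).** A *probe* is an array $a=(a_{kj})_{k\in[d],\,j\in\{0,1\}}$ with entries in $[-\infty,\infty)$, at least one of them finite. Its value is
$$\Phi_s(a;Z)=\max_{k,j}\big(a_{kj}-u_{k,s-j}(Z)\big).$$
The maximizing pair $(k,j)$ is almost surely unique, because distinct pairs involve distinct entries of the sample. The *leading half-space* is
$$H_s(a;Z)=\{y:y^{(k)}>u_{k,s-j}(Z)\}.$$

A point $x$ defines a probe $x^{[j]}$, with $x$ in column $j$ and $-\infty$ in the other column. Its value is $F_{s-j}(x;Z)$. We write $H_s(x;Z)$ for $H_s(x^{[0]};Z)$.

Adding a point to a sample either leaves an order statistic fixed or moves it by one rank. The next lemma says that the maximum typically does the same.

**Lemma 6 (One-point update).** Fix a probe $a$ and let $c=\mathbf 1\{y\in H_s(a;Z)\}$. Typically, uniformly in $a$,
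$$c=\mathbf 1\{y\in H_{s-1}(a;Z)\},\qquad \Phi_s(a;Z+y)=\Phi_{s-c}(a;Z),\qquad H_s(a;Z+y)=H_{s-c}(a;Z).$$

*Proof.* See Appendix A.2.

Now fix a *reference point* $x_0$ and write
$$\Lambda_s(Z)=F_s(x_0;Z),\qquad H_s(Z)=H_s(x_0;Z),$$
$$G_s^j(Z)=\{x:F_{s-j}(x;Z)>\Lambda_s(Z)\},\qquad j\in\{0,1\}.$$
Note that $G^1_s\subseteq G^0_s$. A new observation affects these sets essentially through one bit, namely its side of the reference half-space.

**Lemma 7 (Comparison with a reference).** Fix $x_0$, $x$ and $j$, and let $c=\mathbf 1\{y\in H_s(Z)\}$. Typically, uniformly in $x_0$ and $x$,
$$x\in G^j_s(Z+y)\iff x\in G^j_{s-c}(Z).$$

*Proof.* See Appendix A.2.

Conditioning on this bit yields a leave-one-out inequality. Put
$$Q_s^j(Z)=\big(G_s^0(Z)\cap H_s(Z)\big)\cup\big(G_s^j(Z)\setminus H_s(Z)\big),$$
so that $Q_s^0=G_s^0$. For $Z=\{z_1,\dots,z_\nu\}$, let
$$D_s^j(Z)=P\big(Q_s^j(Z)\big)-\frac1\nu\#\{i:F_{s-j}(z_i;Z_{-i})>\Lambda_s(Z)\}.$$

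**Lemma 8 (Leave-one-out inequality).** For every $x_0$, and for $\nu\in\{n,n+1\}$, $s\in\{t,t+1\}$ and $j\in\{0,1\}$,
$$\mathbb E\big[(D_s^j(Z))_+^2\big]\le C\eta.$$

*Proof.* See Appendix A.2.

The case $j=0$ already controls the outer rectangle.

**Proposition 9 (Outer rectangle).** For every $d$, every $P$ and every $\varepsilon\in(0,1)$,
$$\mathbb P\big(p(\mathcal B)>\alpha+\varepsilon\big)\le C\varepsilon^{-3}\eta.$$

*Proof.* See Appendix A.2.

### 4.3 Missed points

The exact region is harder, because each test point has its own threshold. Let
$$M=\{y:\sigma(y;U)>\lambda(b(y))\}.$$

**Lemma 10 (Two cases).** For every sample $S$:

1. If $\lambda(U)\ge0$, then $\mathcal R^c\subseteq M\subseteq\{y:\sigma(y;U)>\lambda(U)\}$.
2. If $\lambda(U)<0$, then $\lambda(L)\le0$ and $\mathcal R\supseteq\{y:\sigma(y;L)\le\lambda(L)\}$.

*Proof.* See Appendix A.3.

The main task is to bound $P(M)$. Abbreviate $F(x)=F_t(x;S)=\sigma(x;U)$ and $H(x)=H_t(x;S)$, and define
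$$V(x_0)=P\{x:F(x)>F(x_0)\},$$
$$K(x_0)=\{x\notin H(x_0):F_{t-1}(x;S)\le F(x_0)<F(x)\}.$$
We call the points of $K(x_0)$ *movable*. They lie outside the reference half-space, and a shift of one rank takes their score down to or below the reference score. For $c\in\{0,1\}$,
$$P\big(Q_t^c(S)\big)=V(x_0)-c\,P(K(x_0)). \tag{2}$$

**Lemma 11 (Two rare events).** Let $x_0,x,y$ be independent draws from $P$, independent of $S$. Let $c=\mathbf 1\{y\in H(x_0)\}$ and $\varepsilon\in(0,1)$. The events
$$\mathcal E_1=\{y\in M,\ F(y)\le F(x_0),\ V(x_0)-c\,P(K(x_0))>\alpha+\varepsilon\},$$
$$\mathcal E_2=\{x\in K(x_0),\ y\in H(x)\setminus H(x_0)\}$$
satisfy $\mathbb P(\mathcal E_1)\le C\varepsilon^{-2}\eta$ and $\mathbb P(\mathcal E_2)\le C\eta$.

*Proof.* See Appendix A.3.

This lemma explains the formula for $\mu$. Call a missed point *extra* if its score is not in the top $\alpha$ of the population. Up to small errors, three constraints hold.

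- The extra points lie in one leading half-space, which has mass $1-\gamma$.
- They take the place of movable points, which lie outside a half-space and have mass at most $\gamma$.
- They are not themselves movable, so they must fit within the calibration budget $\alpha$.

The remaining constraint, $1-\alpha$, is trivial.

### 4.4 Extremal distributions

Our examples consist of a common factor with occasional spikes. Fix an integer $k_0>1/(1-\gamma)$. The parameters are an integer $d'\le d-k_0-1$, a shift $\beta\in(0,1)$, and masses $\rho_{\rm lo},\rho_{\rm hi},\rho_{\rm hv}\ge0$ with sum at most one.

**Definition 12 (Spiked factor law).** Draw $w$ uniformly from $(0,1)$ and set every coordinate equal to $w$. Then overwrite at most one coordinate:

- If $w\le\rho_{\rm lo}$, the point is *low*. Draw a label $k$ uniformly from $[d']$ and set coordinate $k$ to $3+\beta+w/n^2$.
- If $w>1-\rho_{\rm hi}$, the point is *high*. Set coordinate $d'+1$ to $3+w/n^2$.
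- If $\rho_{\rm lo}<w\le\rho_{\rm lo}+\rho_{\rm hv}$, the point is *heavy*. Choose uniformly one of $k_0$ further coordinates and set it to $7+w$.

All other points are *plain*.

Heavy points are always missed, and the low and high groups compete for the rest of the miscoverage budget. When $d'\gg n$, the winner is decided by one spacing of the factor near its $\gamma$-quantile. Low and high test points see *different* spacings. Each group can therefore be missed, independently of the other.

### 4.5 Outside the plateau

Below the plateau, the rate given by uniform convergence is sharp, even though the regions are marginally valid.

**Theorem 13 (Moderate dimension).** For every $d$ and $P$,
$$\mathbb E\big(p(\mathcal R)-\alpha\big)_+\le C\sqrt{d/n}.$$
Conversely, there is $c_0>0$ such that, whenever $d_n\to\infty$, some laws $P_n$ with continuous marginals satisfy
$$\liminf_{n\to\infty}\mathbb P\Big(p(\mathcal T)\ge\alpha+c_0\sqrt{\min(d_n,n)/n}\Big)\ge\frac1{50}.$$
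In particular, each of $\ell(\mathcal R)$ and $\ell(\mathcal T)$ is at most $\alpha$ if and only if $d_n=o(n)$.

*Proof.* See Appendix A.4.

In exponential dimension, selection among independent coordinates breaks the ceiling. Write $\mathrm{KL}(\alpha\|h)$ for the relative entropy between Bernoulli laws.

**Proposition 14 (Exponential dimension).** Let $\gamma=1-\alpha$ and $h\in(\alpha,1)$, and suppose $\liminf n^{-1}\log d_n>\mathrm{KL}(\alpha\|h)$. There are product laws $P_n$ under which all three regions have conditional miscoverage at least $h$ with probability bounded away from zero, for large $n$.

*Proof.* See Appendix A.4.

### 4.6 Choice of $\gamma$

Rousseau and Messoudi (2026) obtain their best mean volume rank with the staircase at $\gamma=1-\alpha$. On the plateau, this choice has level $2\alpha$ for $\alpha\le1/2$. At $\alpha=0.1$, one calibration set in four can yield 80% coverage.

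There are two remedies within the method. Raising $\gamma$ above $1-\alpha$ lowers the level linearly: at $\alpha=0.1$ and $\gamma=0.99$, it is $0.11$. Alternatively, the outer rectangle removes the excess for every fixed $\gamma$, by Proposition 9. Our results do not cover the data-dependent choice $\gamma_{\rm rect}$.

## 5 Conclusion

We determined the worst-case calibration-conditional miscoverage of the exact scaling-score region and its staircase. The excess over $\alpha$ has order $\sqrt{d/n}$ for $1\ll d\le n$. It equals $\min\{\alpha,1-\alpha,\gamma,1-\gamma\}$ when $d\gg n$ and $\log d\ll n$.

These are worst-case statements. The extremal laws depend on $n$ and have structure at scale $1/n$, and we do not claim that typical datasets show the doubling. The power of $\varepsilon$ in Theorem 2 is not optimized, and the bound is not meant as a numerical certificate for small samples. The exact level when $d/n$ or $(\log d)/n$ tends to a positive constant remains open.

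## Appendix A. Proofs

### A.1 Preliminaries

**Reduction to densities.** It suffices to prove Theorem 2 and Proposition 9 when $P$ has a density. Add independent Gaussian noise of scale $\zeta$ to the calibration and test points, and let $\zeta\to0$ along a sequence. Being outside $\mathcal R$, or outside $\mathcal B$, is a strict inequality between continuous functions of $(S,y)$. Fatou's lemma over the test point gives $p\le\liminf p_\zeta$. A second application gives $\mathbb P(p>h)\le\liminf\mathbb P(p_\zeta>h)$.

**Masses of half-spaces.** The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality states that an empirical distribution function of $\nu$ points has uniform error above $v$ with probability at most $2e^{-2\nu v^2}$ (Massart, 1990). Suppose $P$ has a density. Since $s/\nu=1-\gamma+O(1/n)$, a union bound over coordinates gives
$$\Delta_s(Z):=\max_k\big|P\{y:y^{(k)}>u_{k,s}(Z)\}-(1-\gamma)\big|,\qquad \mathbb E\,\Delta_s(Z)\le C\eta. \tag{3}$$

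### A.2 Update and leave-one-out bounds

**Proof of Lemma 6.** Order statistics interlace:
$$u_{k,r}(Z)\le u_{k,r}(Z+y)\le u_{k,r-1}(Z).$$
Hence each term in the maximum $\Phi_s(a;Z+y)$ lies between the corresponding terms of $\Phi_{s-1}(a;Z)$ and $\Phi_s(a;Z)$.

Suppose $y\notin H_s(a;Z)$. The leading term of $\Phi_s(a;Z)$ is unchanged when $y$ is added, and the other terms cannot increase. The value and the leading half-space are therefore unchanged. In particular, $y\notin H_s(a;Z+y)$.

Next consider the event $E=\{y\in H_s(a;Z+y)\}$. On $E$, the leading term of $\Phi_s(a;Z+y)$ equals the corresponding term of $\Phi_{s-1}(a;Z)$, so it leads there too. Thus
$$\Phi_s(a;Z+y)=\Phi_{s-1}(a;Z),\qquad H_s(a;Z+y)=H_{s-1}(a;Z).$$
So on $E$ we have $y\in H_{s-1}(a;Z)$. By the previous paragraph, we also have $y\in H_s(a;Z)$.

The conclusions can therefore fail only on
$$\big(\{y\in H_s(a;Z)\}\setminus E\big)\ \cup\ \big(\{y\in H_{s-1}(a;Z)\}\setminus E\big).$$
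Each of these half-spaces lies inside $\{y^{(k)}>u_{k,s}(Z)\}$ for some $k$. By (3), each contains $y$ with probability at most $1-\gamma+C\eta$. The set $H_s(a;Z+y)$ is a symmetric function of $\nu+1$ points and contains at least $s-2$ of them. Exchangeability gives
$$\mathbb P(E)\ge\frac{s-2}{\nu+1}=1-\gamma-O(1/n).$$
Since $E$ is contained in both events, each difference has probability $O(\eta)$. ∎

**Proof of Lemma 7.** Let $a$ be the entrywise maximum of $x^{[j]}$ and $x_0^{[0]}$. For each sample and index involved,
$$\Phi_s(a;\cdot)=\max\{F_{s-j}(x;\cdot),\Lambda_s(\cdot)\}.$$
Thus $x\in G_s^j$ exactly when $\Phi_s(a;\cdot)>\Lambda_s$. If $x\notin G_s^j$, the leading term for $x_0$ also leads for $a$. Hence
$$H_s(a;\cdot)\ne H_s(\cdot)\ \Longrightarrow\ x\in G_s^j(\cdot). \tag{4}$$

Work on the event that Lemma 6 holds for both $a$ and $x_0^{[0]}$, and let $\bar c=\mathbf 1\{y\in H_s(a;Z)\}$. If $\bar c=c$, both values undergo the same shift of index, and the equivalence follows.

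If $\bar c\ne c$, then $y$ belongs to exactly one of $H_{s-c}(a;Z)$ and $H_{s-c}(Z)$. It also belongs to exactly one of
$$H_s(a;Z+y)=H_{s-\bar c}(a;Z)\qquad\text{and}\qquad H_s(Z+y)=H_{s-c}(Z).$$
By (4), $x$ lies in both $G^j_{s-c}(Z)$ and $G^j_s(Z+y)$. ∎

**Proof of Lemma 8.** For a half-space $H$, write $H^{\langle1\rangle}=H$ and $H^{\langle0\rangle}=\mathbb R^d\setminus H$. Let $c_i=\mathbf 1\{z_i\in H_s(Z)\}$. The proportions of ones and zeros among the $c_i$ are exactly
$$\pi_1=(s-1)/\nu,\qquad \pi_0=1-\pi_1,$$
and both are bounded away from zero. Put $j(c)=j\cdot(1-c)$ and
$$g_i=\mathbf 1\big\{z_i\in G^{j(c_i)}_{s-c_i}(Z_{-i})\big\},\qquad
W_i=g_i-\frac{P\big(G_s^{j(c_i)}(Z)\cap H_s(Z)^{\langle c_i\rangle}\big)}{\pi_{c_i}}.$$
The $W_i$ are bounded and exchangeable. Their average is $\bar W=\bar g-P(Q_s^j(Z))$.

*Reduction to a covariance.* In the leading coordinate $k$ of $\Lambda_s(Z)$, we have $u_{k,s-c_i}(Z_{-i})\le u_{k,s}(Z)$. Hence $\Lambda_{s-c_i}(Z_{-i})\ge\Lambda_s(Z)$. Since $c_i+j(c_i)\ge j$, the equality $g_i=1$ implies
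$$F_{s-j}(z_i;Z_{-i})\ge F_{s-c_i-j(c_i)}(z_i;Z_{-i})>\Lambda_{s-c_i}(Z_{-i})\ge\Lambda_s(Z).$$
Thus $D_s^j(Z)\le-\bar W$. It suffices to show $|\mathbb E W_1W_2|=O(\eta)$, since then $\mathbb E\bar W^2=O(1/n)+O(\eta)$.

*Decoupled variables.* Let $R=\{z_3,\dots,z_\nu\}$. For $i=1,2$, put $c_i^*=\mathbf 1\{z_i\in H_s(R)\}$, and let $r=s-c_1^*-c_2^*$. Define
$$W_i^*=\mathbf 1\big\{z_i\in G_r^{j(c_i^*)}(R)\big\}-\frac{P\big(G_r^{j(c_i^*)}(R)\cap H_s(R)^{\langle c_i^*\rangle}\big)}{\pi_{c_i^*}}.$$
Given $(R,c_1^*,c_2^*)$, all sets in this formula are fixed. The points $z_1,z_2$ are independent, each with law $P$ conditioned on its side of $H_s(R)$. The conditional mean of $W_i^*$ is therefore at most
$$\frac{|P(H_s(R))-\pi_1|}{\min(\pi_0,\pi_1)}$$
in absolute value. By (3) and boundedness, $|\mathbb E W_1^*W_2^*|=O(\eta)$.

*Comparison of half-spaces.* Apply Lemma 6 to $x_0^{[0]}$ five times: add each of $z_1,z_2$ to $R$ at indices $s$ and $s-1$, and add $z_1$ to $R+z_2$ at index $s$. Typically all five conclusions hold. Then
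$$\mathbf 1\{z_i\in H_{s'}(R)\}=c_i^*\quad(s'=s-2,s-1,s),$$
$$H_{s'}(R+z_2)=H_{s'-c_2^*}(R)\quad(s'=s-1,s).$$
It follows that $\mathbf 1\{z_1\in H_s(R+z_2)\}=c_1^*$, that $H_s(Z)=H_r(R)$, and that $c_i=c_i^*$. The first assertion of Lemma 6, at indices $s$ and $s-1$, gives $\mathbb E P(H_r(R)\triangle H_s(R))=O(\eta)$. Hence
$$\mathbb E\,P\big(H_s(Z)\triangle H_s(R)\big)=O(\eta).$$

*Comparison of the sets $G$.* Let $x$ be independent of $R+z_2$. By Lemma 7, typically
$$x\in G_{s'}^{j'}(R+z_2)\iff x\in G_{s'-c_2^*}^{j'}(R)\qquad(s'=s-1,s;\ j'=0,1).$$
Taking $x=z_1$ and $s'=s-c_1^*$ shows that $g_1$ typically equals the indicator in $W_1^*$. Now take $x$ to be a fresh draw, and apply Lemma 7 also to the addition of $z_1$. This gives
$$\mathbb E\,P\big(G_s^{j'}(Z)\triangle G_r^{j'}(R)\big)=O(\eta).$$

Together these comparisons give $\mathbb E|W_1-W_1^*|=O(\eta)$. By symmetry the same holds for $W_2$. All four variables are bounded, so $|\mathbb E W_1W_2|=O(\eta)$. ∎

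**Proof of Proposition 9.** For $s\in\{t,t+1\}$, let $\lambda_s^{\rm loo}$ be the $q$-th smallest of the scores $F_s(x_i;S_{-i})$, and put
$$p_s=P\{y:F_s(y;S)>\lambda_s^{\rm loo}\}.$$
Draw the reference $x_0$ from $P$. Given $S$, the score $F_s(x_0;S)$ has a continuous law, so $v=P(G_s^0(S))$ is uniform on $(0,1)$. If $v<p_s$, then $\Lambda_s(S)>\lambda_s^{\rm loo}$, and so
$$D_s^0(S)\ge v-\frac{n-q}{n}\ge v-\alpha.$$
Integrating the square over $v\in(\alpha,p_s)$ and applying Lemma 8 gives
$$\mathbb E(p_s-\alpha)_+^3\le C\eta. \tag{5}$$

Finally, $u_{k,t}(S_{-i})\ge L_k$, so $F_t(x_i;S_{-i})\le\sigma(x_i;L)$. Hence $\lambda_t^{\rm loo}\le\lambda(L)$ and $p(\mathcal B)\le p_t$. Markov's inequality completes the proof. ∎

### A.3 The ceiling

**Proof of Lemma 10.** We always have $\lambda(b(y))\ge\lambda(U)$, which gives the second inclusion in item 1. Suppose $\lambda(U)\ge0$ and $y\notin\mathcal R$. Some coordinate satisfies $y^{(k)}-b(y)^{(k)}>\lambda(b(y))\ge0$. In that coordinate the clamp equals $U_k$, so $y\in M$.

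Suppose instead that $\lambda(U)<0$. At least $q$ calibration points are strictly below $U$ in every coordinate. Since $L_k$ and $U_k$ are adjacent order statistics, these points are at most $L$ in every coordinate. Thus $\lambda(L)\le0$. Any $y$ with $\sigma(y;L)\le\lambda(L)$ then has $b(y)=L$ and lies in $\mathcal R$. ∎

**Proof of Lemma 11.** *The event $\mathcal E_1$.* Let $Z=S+y$. By Lemma 6 at indices $t$ and $t+1$, typically
$$\mathbf 1\{y\in H_{t+1}(S)\}=c,\qquad \Lambda_{t+c}(Z)=\Lambda_t(S),\qquad H_{t+c}(Z)=H_t(S). \tag{6}$$
Together with Lemma 7 at both indices, this gives
$$\mathbb E\big|P(Q_{t+c}^c(Z))-P(Q_t^c(S))\big|=O(\eta). \tag{7}$$

Since $b(y)^{(k)}=u_{k,t+1}(Z)\le u_{k,t}(Z_{-i})$, every calibration point satisfies
$$F_t(x_i;Z_{-i})\le\sigma(x_i;b(y)).$$
On $\mathcal E_1$ we have $\lambda(b(y))<F(y)\le\Lambda_t(S)$. If (6) also holds, at least $q$ points of $Z$ therefore satisfy $F_t(z_i;Z_{-i})\le\Lambda_{t+c}(Z)$. The empirical fraction in $D_{t+c}^c(Z)$ is then at most $1-q/(n+1)\le\alpha$.

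By (2), the event $\mathcal E_1$ also gives $P(Q_t^c(S))>\alpha+\varepsilon$. So either the difference in (7) exceeds $\varepsilon/2$, or one of $D_t^0(Z)$ and $D_{t+1}^1(Z)$ exceeds $\varepsilon/2$. Lemma 8 and Markov's inequality give the bound.

*The event $\mathcal E_2$.* Here $y\in H(x)$ and $c=0$. When Lemma 6 holds for $x$ and $x_0$,
$$F_t(x;S+y)=F_{t-1}(x;S)\le F(x_0)=\Lambda_t(S+y).$$
Thus $x\notin G_t^0(S+y)$, although $x\in G_t^0(S)$. By Lemma 7, this has probability $O(\eta)$. ∎

**Proof of Theorem 2.** Call $S$ *regular* if
$$\Delta_t(S)\le\varepsilon\qquad\text{and}\qquad \mathbb P(\mathcal E_1\mid S)+\mathbb P(\mathcal E_2\mid S)\le\varepsilon^3/4.$$
By (3), Lemma 11 and Markov's inequality, $S$ is regular except with probability $C\varepsilon^{-5}\eta$. We first show that every regular $S$ satisfies
$$P(M)\le\alpha+\mu+5\varepsilon. \tag{8}$$

Fix such an $S$. Under $P$, the score $F$ has a continuous law and $V$ is uniform. Let
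$$M'=\{y\in M:V(y)>\alpha+\varepsilon\},$$
so that $P(M)\le\alpha+\varepsilon+P(M')$. We may assume $P(M')>3\varepsilon$.

Order $M'$ by score and select three slices of mass $\varepsilon$. The slice $M_1$ has the largest scores, $M_3$ has the smallest, and $M_2$ lies immediately above $M_3$. Put $M''=M'\setminus(M_2\cup M_3)$. By regularity, every set of mass $\varepsilon$ contains a point $x_0$ with
$$\mathbb P(\mathcal E_1\mid S,x_0)+\mathbb P(\mathcal E_2\mid S,x_0)\le\varepsilon^2/4. \tag{9}$$

*The bound $1-\gamma$.* Choose $x_0\in M_1$ satisfying (9). Every $y\in M'\setminus M_1$ outside $H(x_0)$ triggers $\mathcal E_1$. Hence
$$P(M')\le\varepsilon+P(H(x_0))+\varepsilon^2/4\le1-\gamma+3\varepsilon.$$

*The bound $\gamma$.* Now choose $x_0\in M_2$ satisfying (9), and write $K=K(x_0)$. Since $P(M_3)>\varepsilon^2/4$, some $y\in M_3$ does not trigger $\mathcal E_1$. Whatever its value of $c$, it follows that
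$$V(x_0)-P(K)\le\alpha+\varepsilon. \tag{10}$$
On $M''$, the function $V$ takes values in $(\alpha+\varepsilon,V(x_0)]$. Since $K$ is disjoint from $H(x_0)$,
$$P(M'')\le V(x_0)-\alpha-\varepsilon\le P(K)\le\gamma+\varepsilon.$$
Thus $P(M')\le\gamma+3\varepsilon$.

*The bound $\alpha$.* Keep the same $x_0$. Up to a null set, both $M''$ and $K$ lie in $\{F>F(x_0)\}$. So (10) gives $P(M''\setminus K)\le\alpha+\varepsilon$.

Consider $x,y\in M''\cap K$ with $F(y)\le F(x)$. If $y\notin H(x)$, the pair triggers $\mathcal E_1$ with $x$ as the reference, because $V(x)>\alpha+\varepsilon$. If $y\in H(x)$, the triple $(x_0,x,y)$ triggers $\mathcal E_2$, because $y\in K$ lies outside $H(x_0)$. By regularity and (9),
$$\tfrac12P(M''\cap K)^2\le\varepsilon^3/4+\varepsilon^2/4\le\varepsilon^2/2.$$
Hence $P(M''\cap K)\le\varepsilon$ and $P(M')\le\alpha+4\varepsilon$.

These three bounds and $P(M)\le1$ prove (8). It remains to pass from $M$ to $\mathcal R$. Lemma 10 leaves three cases.

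*Case $\lambda(U)\ge0$.* Here $p(\mathcal R)\le P(M)$.

*Case $\lambda(U)<0$ and $\lambda(L)<0$.* At least $q$ calibration points satisfy $\sigma(x_i;L)\le\lambda(L)<0$. They lie strictly below $L$ in every coordinate, so removing one of them changes no $u_{k,t+1}$. Hence $\lambda_{t+1}^{\rm loo}\le\lambda(L)$, and $p(\mathcal R)\le p_{t+1}$.

*Case $\lambda(U)<0=\lambda(L)$.* Here $p(\mathcal R)\le p(\mathcal B)+\chi\le p_t+\chi$, where
$$\chi=P\{x:F_t(x;S)\le0<F_{t+1}(x;S)\}.$$

We claim that $\mathbb E\chi=O(\eta)$. Fix $x$, and put
$$\theta_s=\mathbb P(F_s(x;S)>0),\qquad \theta=\mathbb P(F_{t+1}(x;S+y)>0).$$
By exchangeability, the event $\{y\in H_{t+1}(x;S+y)\}$ has probability $t/(n+1)$ and is independent of $F_{t+1}(x;S+y)$. Apply Lemma 6 at index $t+1$, together with (3), on this event and on its complement. We obtain
$$(1-\gamma)\theta=(1-\gamma)\theta_t+O(\eta),\qquad \gamma\theta=\gamma\theta_{t+1}+O(\eta).$$
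Thus $\theta_{t+1}-\theta_t=O(\eta)$, and integrating over $x$ proves the claim.

In every case,
$$p(\mathcal R)\le\max\{P(M),\ p_{t+1},\ p_t+\chi\}.$$
By (8), (5) and Markov's inequality, the right side is at most $\alpha+\mu+5\varepsilon$ except with probability $C\varepsilon^{-5}\eta$. Replace $\varepsilon$ by $\varepsilon/5$. ∎

### A.4 Lower bounds and the remaining dimensions

**Missed points under a spiked factor law.** Let $w_i$ be the factor of $x_i$. Let $\omega_j$ be the $(t-j)$-th largest of the $w_i$, so that $\omega_j$ increases with $j$. Let $N_k$ count the low calibration points with label $k$, and put $N=\max_kN_k$. Counting pairs with equal labels gives
$$\mathbb E[N(N-1)]\le n^2/d'. \tag{11}$$

Let $\mathcal A$ be the event that all of the following hold:

- $N<t$, $\ \rho_{\rm lo}<\omega_{-1}$ and $\omega_N\le1-\rho_{\rm hi}$;
- each of the $k_0$ heavy coordinates is overwritten in fewer than $t$ calibration points;
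- at most $n-q$ calibration points are low or heavy.

On $\mathcal A$, all $L_k$ and $U_k$ lie in $(0,1)$. Overwriting a low point moves it from below the quantile to above it, whereas a high point is already above it. Therefore
$$U_k=\omega_{N_k}\quad(k\le d'),\qquad U_{d'+1}=\omega_0,\qquad L_{d'+1}=\omega_{-1}.$$
For any base between $L$ and $U$, a plain point has score at most $1$. Every other point has score above $2$, attained in its overwritten coordinate. Two consequences hold on $\mathcal A$.

**(a)** *The staircase misses every heavy point, and every low point whose label $k$ satisfies $\omega_{N_k}-\omega_{-1}<\beta-n^{-2}$.*

Indeed, at least $q$ calibration points are plain or high, so $\lambda(L)\le3+n^{-2}-\omega_{-1}$. Since $\lambda(b_I)\le\lambda(L)$ for every $I$,
$$\mathcal T\subseteq\{y:\sigma(y;U)\le\max(0,\lambda(L))\}. \tag{12}$$
A heavy point has score above $6$. A low point with label $k$ has score at least $3+\beta-\omega_{N_k}$. This proves (a).

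**(b)** *The staircase misses a high point with factor $w$ if at least $q$ calibration points are of the following kinds: plain, high with $w_i<w$, or low with a label $k$ satisfying $\omega_{N_k}-\omega_0\ge\beta$.*

Indeed, a high point exceeds $U_k$ for every $k\le d'+1$. Any staircase rectangle containing it must therefore have $I\supseteq[d'+1]$ and
$$\lambda(b_I)\ge3+w/n^2-\omega_0.$$
For such $I$, each listed calibration point has $\sigma(x_i;b_I)<3+w/n^2-\omega_0$. This contradiction proves (b).

**Proof of Theorem 3.** For large $n$, take
$$\rho_{\rm lo}=\rho_{\rm hi}=\mu-n^{-1/4},\qquad \rho_{\rm hv}=\alpha-\mu,\qquad \beta=\frac{\log2}{n},\qquad d'=d-k_0-1.$$
These masses are admissible because $\mu\le\min(\alpha,1-\alpha)$.

By (11), $N\le\sqrt n$ with probability tending to one. Hence $\omega_{-1}$ and $\omega_N$ both equal $\gamma+O_{\mathbb P}(n^{-1/2})$. Moreover, $\mu\le\min(\gamma,1-\gamma)$, and the low and heavy groups have total mass $\alpha-n^{-1/4}$. With the choice of $k_0$, Chebyshev's inequality gives $\mathbb P(\mathcal A)\to1$. Likewise, with probability tending to one, at most $n-q$ calibration points are high or heavy. Work on these events, and put
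$$B_1=\mathbf 1\{\omega_0-\omega_{-1}<\beta-n^{-2}\},\qquad B_2=\mathbf 1\{\omega_1-\omega_0\ge\beta\}.$$

By (a), all heavy points are missed. If $B_1=1$, so are all low points whose label has $N_k=0$. These form a fraction at least $1-n/d'\to1$ of the low mass. Every low *calibration* point has a label with $N_k\ge1$. So if $B_2=1$, all high points are missed by (b).

Writing $\xi_n=\alpha+\mu(B_1+B_2-1)$, we have shown that
$$\mathbb E\big(\xi_n-p(\mathcal T)\big)_+\to0.$$

Two distinct uniform spacings, multiplied by $n$, converge to independent standard exponential variables. Thus $(B_1,B_2)$ converges to a pair of independent fair coins, and $\mathbb E\xi_n\to\alpha$. By (1), $p(\mathcal T)\le p(\mathcal R)$ and both have expectation at most $\alpha$. For $\mathcal C\in\{\mathcal R,\mathcal T\}$, it follows that
$$\mathbb E|p(\mathcal C)-\xi_n|=\mathbb E\big(p(\mathcal C)-\xi_n\big)+2\,\mathbb E\big(\xi_n-p(\mathcal C)\big)_+\to0.$$
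This gives the stated limit law. ∎

**Proof of Theorem 13.** *Upper bound.* By Lemma 10, $\mathcal R$ contains a lower orthant holding at least $q\ge(1-\alpha)n$ calibration points. Lower orthants have VC dimension $d$. Over a class of VC dimension $d$, the expected maximal difference between empirical and true mass is at most $C\sqrt{d/n}$ (Devroye and Lugosi, 2001, Chapters 3–4). The bound follows.

*Construction.* Let $\kappa_0$ be a sufficiently large absolute constant, and take
$$\rho_{\rm lo}=\mu/4,\qquad \rho_{\rm hi}=3\mu/4,\qquad \rho_{\rm hv}=\alpha-\mu/2,$$
$$d'=\min\{d-k_0-1,\lfloor n\rho_{\rm lo}/\kappa_0\rfloor\},\qquad \kappa=n\rho_{\rm lo}/d',\qquad \beta=\kappa/n.$$
Then $d'\to\infty$, $\ \mathbb E N_k=\kappa\ge\kappa_0$ and $\kappa=o(n)$. By (11), $N=o_{\mathbb P}(n)$, so $\mathbb P(\mathcal A)\to1$ by the law of large numbers. Since $\rho_{\rm hi}+\rho_{\rm hv}>\alpha$, with probability tending to one more than $n-q$ calibration points are high or heavy.

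By the Berry–Esseen theorem, $\mathbb P(N_k\le\kappa-\sqrt\kappa)\ge1/10$ for large $\kappa_0$ and $n$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so these events have non-positive pairwise covariances. By Chebyshev's inequality, with probability tending to one,
$$\#\{k:N_k\le\kappa-\sqrt\kappa\}\ge d'/20. \tag{13}$$

*A spacing event.* Let $J=\#\{i:\omega_0<w_i<\omega_0+\beta\}$. Let $\mathcal E$ be the event that
$$\omega_0-\omega_{-1}\le\frac1n,\qquad \text{no }w_i\text{ lies in }\Big[\omega_0+\beta-\frac2n,\ \omega_0+\beta\Big],\qquad \kappa-\sqrt\kappa\le J\le\kappa.$$
Given $\omega_0$, the factors above and below it form independent uniform samples. The first two conditions thus have joint probability tending to $(1-e^{-1})e^{-2}$.

Given these two conditions and $\omega_0$, the count $J$ is binomial with $t-1$ trials and success probability $(\beta-2/n)/(1-\omega_0-2/n)$. Its mean is $\kappa-2+o_{\mathbb P}(\sqrt\kappa)$ and its variance is $(1+o_{\mathbb P}(1))(\kappa-2)$. By Berry–Esseen, for large $\kappa_0$, the third condition has conditional probability at least $1/4-o_{\mathbb P}(1)$. Hence
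$$\liminf\mathbb P(\mathcal E)\ge\tfrac14(1-e^{-1})e^{-2}>\tfrac1{50}.$$

*The missed set.* Work on $\mathcal E$ and on the high-probability events above. Labels with $N_k\le J$ satisfy $\omega_{N_k}-\omega_{-1}<\beta-1/n$. Labels with $N_k>J$ satisfy $\omega_{N_k}-\omega_0\ge\beta$.

For $v\in[1-\rho_{\rm hi},1]$, let $\Gamma_v$ consist of the heavy points, the low points whose label has $N_k\le J$, and the high points with $w>v$. This set holds at most $n-q$ calibration points at $v=1$, and more than $n-q$ at $v=1-\rho_{\rm hi}$. Choose $v$ so that it holds exactly $n-q$. By (a) and (b), the staircase misses all of $\Gamma_v$.

Compare the true and empirical masses of $\Gamma_v$, using DKW for its heavy and high parts. This gives
$$p(\mathcal T)\ge\frac{n-q}{n}+\frac1n\sum_{k\le d'}(\kappa-N_k)\mathbf 1\{N_k\le J\}-O_{\mathbb P}(n^{-1/2}).$$
Every summand is non-negative, since $J\le\kappa$. Every label counted in (13) contributes at least $\sqrt\kappa$, since $J\ge\kappa-\sqrt\kappa$. Therefore
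$$p(\mathcal T)\ge\alpha+\frac1{20}\sqrt{\frac{\rho_{\rm lo}\,d'}{n}}-O_{\mathbb P}(n^{-1/2}).$$
The last term is negligible because $d'\to\infty$. Finally, $d'$ is at least a constant multiple of $\min(d,n)$ for large $n$.

The closing equivalence follows by applying the lower bound along a subsequence on which $d_n/n$ is bounded away from zero. ∎

**Proof of Proposition 14.** Here $t=n-q+1$ and $t/n\to\alpha$. Let $T\sim\mathrm{Bin}(n,h)$. By Stirling's formula,
$$\pi:=\mathbb P(T\le t)=\exp\{-n\,\mathrm{KL}(\alpha\|h)+o(n)\}.$$
So $d'=\lfloor1/\pi\rfloor\le d$ for large $n$. Start with independent uniform coordinates on $(0,1)$. Add $3$ to each of the first $d'$ coordinates, independently with probability $h$.

Consider the event that one of these $d'$ coordinates, say $k^*$, is raised in at most $t-1$ calibration points, while each of the others is raised in at least $t+1$. Its probability is
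$$d'\,\mathbb P(T\le t-1)\,(1-\pi)^{d'-1}.$$
This is bounded away from zero, because $d'\pi\to1$ and the ratio $\mathbb P(T=t)/\mathbb P(T=t-1)$ is bounded.

On this event, every coordinate other than $k^*$ contributes at most $1$ to $\sigma(x_i;L)$. At least $q$ calibration points are not raised in coordinate $k^*$, so $\lambda(L)\le1$. Also $U_{k^*}\le1$, so every test point raised in coordinate $k^*$ has $\sigma(y;U)\ge2$. These test points have mass $h$. They lie outside $\mathcal B$ by definition, outside $\mathcal R$ by (1), and outside $\mathcal T$ by (12), which holds for every sample. ∎
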